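\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sinc}{sinc}

\title{Polynomial moment bounds for three-dimensional lognormal Helmholtz problems and derivative-informed experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the three-dimensional Helmholtz equation with coefficient $k^2e^{2m}$, where $m$ is an untruncated Gaussian field. Derivative-informed surrogates for Bayesian optimal experimental design (OED) are built from prior moments of the solution and of its Jacobian. Deterministic estimates cannot show that these moments exist, because the prior charges trapping media of arbitrarily high contrast. We consider a periodic box with damping on an arbitrarily small ball, and Mat\'ern priors of sufficiently high finite smoothness and any variance. We prove that the $p$-th moment of the norm of the solution operator is at most $C_pk^{Ap}$ for every $p$ and every $k\ge1$. The supremum over all wavenumbers of the polynomially weighted norm also has all moments. Consequently the active subspace exists, and its dimension and the number of Jacobian samples need only be polynomial in $k$ to preserve the expected information gain of every sensor design.
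\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian OED chooses measurements that maximize the expected information gain (EIG) about an unknown coefficient of a partial differential equation. Since the EIG requires very many forward solves, the parameter-to-observable map is usually replaced by a surrogate. Wu, O'Leary-Roseberry, Chen and Ghattas \cite{WOCG} use the derivative-informed projected neural network (DIPNet) of \cite{OVCG}. Its input basis comes from the prior second moment of the Jacobian \cite{ZCPM}, and its output basis from the second moment of the map. The error theorem of \cite{WOCG} assumes that the latter is finite. Other guarantees for the EIG need fourth moments \cite{DHR} or averaged Fisher information matrices \cite{BMZ,DVZ}.

The first example of \cite{WOCG} is wave scattering by a lognormal medium, and there these hypotheses are a real obstacle. A Gaussian prior gives positive probability to media that trap rays. The general bound for the solution operator is then exponential in the wavenumber \cite{Burq}. The largest local wavenumber is $ke^{\max m}$, so this bound is doubly exponential in a Gaussian variable and has no moment, even at fixed $k$. Finiteness alone would also say little at high frequency, where one needs to know how the moments grow with $k$.

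Earlier work proceeds by (1) restricting to random media that are almost surely nontrapping \cite{PS}, (2) removing a small set of frequencies \cite{LSW} or of values of a perturbation parameter \cite{SWZ}, (3) estimating the probability that one or several eigenvalues lie near a given energy \cite{Wegner,Minami,DE}, or (4) assuming holomorphy of the map \cite{MMSZ}. The second and third approaches allow trapping. They do not control how large the solution is on the exceptional set, which is what a second moment measures.

Here we prove, for the solution operator $\cR(m,k)$ in three dimensions,
\[
\mu\big(\|\cR(m,k)\|>t\big)\le \exp\big(-(\log t)^{1.02}\big)\qquad (k\ge1,\ t\ge t_0k^A).
\]
The prior $\mu$ is not truncated, its variance is arbitrary, and no frequency is removed (Theorem \ref{thm:main}). The prior must have finite smoothness above an absolute threshold, which we do not compute. Absorption is modelled by a damping term. In particular, the two-dimensional example of \cite{WOCG}, with its rougher prior and perfectly matched layer, is not itself covered.

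If $\|\cR\|$ is large, some wave $\psi$ is nearly invisible on the damped set. We find a place where $\psi$ drops sharply between a point and a ball. The fine scales of a random medium scatter $\psi$ into every wave that overlaps it. Hence, except with very small probability, only a few waves sent from the ball can overlap $\psi$. Geometric optics or unique continuation produces many, which is a contradiction. The main difficulty is that all losses must be $e^{o(M^2)}$ times a fixed power of $k$, where $M$ is the size of $m$. This forces us to follow long rays whose cones of useful directions are exponentially narrow in $M$. We handle them with a length bound for shortest rays and a second scattering step.

Our probabilistic estimate uses convexity of the nuclear norm. It is modelled on the isolation lemma \cite{MVV} and on the smallness of singular sets of convex functions \cite{AAC}. The idea that an eigenvector cannot vanish on a set, because it would solve an overdetermined random system, is that of no-gaps delocalization \cite{RV}. We also use propagation of smallness from measurable sets \cite{LM}, and the square-root gain for resolvents with one cutoff, as in \cite{DV}.

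Section \ref{sec:setup} describes the model. Section \ref{sec:analysis} develops the tools and proves the tail bound. Section \ref{sec:design} gives the consequences for design, and Section \ref{sec:concl} concludes.

\section{Problem setup}\label{sec:setup}

\subsection{Lognormal Helmholtz problem}
Let $\T=\R^3/\mathbb Z^3$ and let $s$ be an integer. We assume:
\begin{equation}\label{eq:prior}
\begin{gathered}
\mu\text{ is a Gaussian measure on }C^s(\T),\\
\text{and its Cameron--Martin space }\mathcal H\text{ contains }H^{s+3}(\T)\text{ continuously.}
\end{gathered}
\end{equation}
The Mat\'ern covariance $(\delta-\gamma\Delta)^{-\nu-3/2}$, with any $\delta,\gamma>0$ and a smooth mean, satisfies \eqref{eq:prior} with $s=\lceil\nu\rceil-1$. Let $\alpha\ge0$ be a bounded function with a positive lower bound on some ball $B(x_*,3r_0)$. For $k\ge1$ put
\[
\kappa(x)=ke^{m(x)},\qquad V=\kappa^2,\qquad H=-\Delta-V,\qquad \cR(m,k)=(H-ik^2\alpha)^{-1}.
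\]
The inverse exists on $L^2(\T)$ by the Fredholm alternative and unique continuation.

\subsection{Expected information gain and active subspace}
Fix a source $f\in L^2(\T)$ and $n_c$ candidate sensor locations. Let $F(m)\in\R^{2n_c}$ list the real and imaginary parts of $\cR(m,k)f$ at these locations. A design $W$ selects some of the entries, and gives data $y_W=W(F(m)+\text{noise})$ with noise $\mathcal N(0,\sigma^2I)$. Its EIG is the mutual information $\Psi(W)=I(m;y_W)$. The active subspace of dimension $r$ is spanned by the leading $r$ eigenvectors of the operator
\[
\mathcal G=\E\,[DF(m)^*DF(m)]\quad\text{on }\mathcal H,
\]
provided that this expectation exists.

\subsection{Notation}
We write $\|\cdot\|_\Omega$ for the $L^2(\Omega)$ norm. Throughout, $s$ exceeds a large absolute constant, $\|m\|_{C^s}\le M$, and $M$ is sufficiently large. Constants $C,c$ may depend on $s,\mu,\alpha$, unless called absolute. They never depend on $k$ or $M$.

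The number of singular values of $S$ larger than $\beta$ is denoted by $\rk_\beta(S)$. Thus $\rk_\beta(S)\le q$ means that $\|Sx\|\le\beta\|x\|$ on a subspace of codimension at most $q$. Every $q$-dimensional space of continuous functions on a compact set has \emph{Fekete points} $z_1,\dots,z_q$ and a basis with $u_i(z_l)=\delta_{il}$ and $|u_i|\le1$. They are obtained by maximizing the modulus of the interpolation determinant.

\section{Moment analysis}\label{sec:analysis}

\subsection{Propagation of smallness}
We use the following result \cite[Theorem 2.1]{LM}. Let $w$ solve a divergence-form elliptic equation with Lipschitz coefficients in a bounded domain, with $|w|\le1$. If $|w|\le\eps$ on an interior set of positive measure, then $|w|\le C\eps^\gamma$ on compact subsets. The constants depend on the ellipticity and Lipschitz bounds, the domain, the measure of the set, and the distances to the boundary.

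\begin{lemma}\label{lem:small}
Let $\Omega_0\Subset\Omega\subset\R^3$, with $\Omega$ bounded, open and connected. Let $S\subset\Omega_0$ have measure at least $v_0>0$. Suppose that $V$ is real, $|V|+|\nabla V|\le\Lambda^2$ and $\Lambda\ge1$. If $\|u\|_\Omega\le1$ and $\|u\|_S+\|(\Delta+V)u\|_\Omega\le\eps\le1$, then $\sup_{\Omega_0}|u|\le e^{C\Lambda}\eps^\gamma$. Here $C,\gamma>0$ depend only on $\Omega,\Omega_0,v_0$.
\end{lemma}
\begin{proof}
The function $w=u(x)e^{2\Lambda(t+it')}$ satisfies
\[
\Delta_xw+\Big(1+\frac{V}{4\Lambda^2}\Big)\partial_t^2w+\partial_{t'}^2w=e^{2\Lambda(t+it')}(\Delta+V)u
\]
on $\Omega\times(-2,2)^2$. Subtract the solution of the zero Dirichlet problem with this right side, whose norm is at most $e^{C\Lambda}\eps$. The difference is locally bounded by $e^{C\Lambda}$. By Chebyshev's inequality it is at most $e^{C\Lambda}\eps$ on half of $S\times(0,1)^2$. Apply the cited theorem to its real and imaginary parts. This gives the bound in $L^2$ near $\Omega_0$, and interior $H^2$ regularity gives it in $L^\infty$.
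\end{proof}

\begin{lemma}\label{lem:harm}
Let $V$ be real with $|V|\le\lambda^2$ on $B_3=B(0,3)$, where $\lambda\ge1$, and let $j\ge C\lambda^{3/2}$ be an integer. There is a space of solutions of $(\Delta+V)u=0$ in $B_3$, of dimension at least $j^2/2$, on which $\|u\|_{B_1}\ge e^{-Cj\log j}\|u\|_{B_3}$.
\end{lemma}
\begin{proof}
The harmonic polynomials $h$ of degree less than $j$ form a space of dimension $j^2$. The Dirichlet operator $-\Delta-V$ has at most $C\lambda^3$ eigenvalues below $100\lambda^2$. Require $Vh$ to be orthogonal to their eigenfunctions. Then there is a solution $u$ with $\|u-h\|_{B_3}\le\|h\|_{B_3}/100$. Expanding $h$ in spherical harmonics gives $\|u\|_{B_{3-1/j}}\ge\frac12\|u\|_{B_3}$.

The Carleman estimate $t^{3/2}\|e^{t\varphi}w\|\le C\|e^{t\varphi}\Delta w\|$ holds for $w$ supported in $B_3\setminus B_{1/2}$, $\varphi=e^{-C|x|}$ and large $t$ \cite{LL}. Take $t=C'j\log j$, which absorbs $V$. Apply the estimate to $u$ times a cutoff equal to one on $\frac34\le|x|\le3-\frac1{2j}$. With Caccioppoli's inequality this gives
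\[
e^{t\varphi(3-1/j)}\|u\|_{B_{3-1/j}}\le j^C\big(e^{t\varphi(1/2)}\|u\|_{B_1}+e^{t\varphi(3-1/(2j))}\|u\|_{B_3}\big).
\]
For large $C'$ the last term is absorbed by the left side.
\end{proof}

\subsection{Small probabilities from the nuclear norm}

\begin{lemma}\label{lem:iso}
Let $K\ge M$, $q\le K^3$ and $\beta,\theta\in(0,1]$. Let $\Omega\subset\T$ be compact, with $1/K$-neighborhood $\Omega^+$. Let $P=H-ia^2$, where $a$ is a fixed real function with $|\nabla^j(a^2)|\le CK^{2+j}$ for $j\le s$. Fix two inner product norms $\|\cdot\|_X,\|\cdot\|_Y\ge\|\cdot\|_{\Omega^+}$ on $H^2(\T)$, independent of $m$. Consider the event that $\|m\|_{C^s}\le M$, that $K^{-2}\le V\le K^2$ on $\Omega^+$, and that there are subspaces $\mathcal X,\mathcal Y$ of dimension at most $q$ with these properties.
\begin{enumerate}
\item[(i)] $|\int (Px)y|\le\theta\|x\|_X\|y\|_Y$ whenever $x\in\mathcal X$ or $y\in\mathcal Y$. Also $\|Px\|_{\Omega^+}\le\theta\|x\|_X$ on $\mathcal X$, and $\|Py\|_{\Omega^+}\le\theta\|y\|_Y$ on $\mathcal Y$.
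\item[(ii)] There are unit vectors $x_i\in\mathcal X$, $y_i\in\mathcal Y$ and points $z_i\in\Omega$, $1\le i\le q$, with $|(x_iy_i)(z_i)|\ge\beta$ and $(x_iy_i)(z_l)=0$ for $l\ne i$.
\end{enumerate}
Its probability is at most $\big(K^{s+C}\beta^{-C}\theta^{1-C/s}\big)^q$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
All exponents $C$ in this proof are absolute. We may assume $\theta\le(\beta/K)^{C}$ with $C$ large, since otherwise the bound is trivial. The events are projections of Borel sets, so they are measurable for the completed measure.

\emph{Local perturbations.} Let $x\in\mathcal X$ be a unit vector. On a ball $B(z,c/K)$ with $z\in\Omega$, subtract the zero Dirichlet solution with right side $Px$. Interior regularity then gives, on the half ball,
\begin{equation}\label{eq:reg}
x=x^\flat+O(\theta),\qquad |\nabla^jx^\flat|\le K^{j+2}\quad(j\le s).
\end{equation}
The same holds in $\mathcal Y$. Fix a real $w\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Let $z_i'$ be a point nearest to $z_i$ in a grid of spacing $\beta K^{-20}$, and put
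\[
w_i=\varrho^{-3}w\big((\cdot-z_i')/\varrho\big),\qquad \varrho=K^{-1}(\beta K^{-20})^{1/s}.
\]
Taylor's formula and \eqref{eq:reg} give $\int w_lVx_iy_i=(Vx_iy_i)(z_l)+O(\beta K^{-12})$. For $\xi\in\R^q$ write $w_\xi=\sum\xi_lw_l$. If $i$ maximizes $|\xi_i|$, then
\begin{equation}\label{eq:kink}
\Big|\int 2Vw_\xi\, x_iy_i\Big|\ge b|\xi|,\qquad b=\beta K^{-4}.
\end{equation}
There are at most $(K/\beta)^{Cq}$ choices of the grid points. Fix one. By \eqref{eq:kink} we may assume that the $w_i$ are linearly independent. Then $m=m'+w_t$, where $t\in\R^q$ is Gaussian and independent of $m'$. Its precision matrix is the Gram matrix of the $w_i$ in $\mathcal H$. By Hadamard's inequality and \eqref{eq:prior}, its density is at most $\prod\|w_i\|_{\mathcal H}\le(K^{s+C}\beta^{-C})^q$.

Fix $m'$, and call $t$ bad if the event occurs with these grid points. It remains to show that the bad set has volume at most $((K/\beta)^C\theta^{1-C/s})^q$.

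\emph{Reduction to finite rank.} Cover the supports of the $w_i$ by grid cubes of side $K^{-1}\theta^{1/s}$. Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$ on these cubes. Its rank is $O(q\theta^{-3/s})$. Fix a bad point $t_*$ and consider the bilinear forms
\[
T_t(x,y)=\int (P_{t_*}x)y-\int(V_t-V_{t_*})(\Pi x)\,y .
\]
Let $t$ be bad. By \eqref{eq:reg}, $\Pi$ reproduces both $x\in\mathcal X_t$ and $(V_t-V_{t_*})y$, $y\in\mathcal Y_t$, on the cubes, with error at most $K^C\theta$ for unit vectors. Hence $T_t$ satisfies the first inequality in (i) with $\theta'=K^C\theta$.

\emph{Convexity.} Take any finite set of bad points. Restrict the forms to the spans of their spaces $\mathcal X_t$ and $\mathcal Y_t$, and regard them as matrices in orthonormal bases. Let $\|\cdot\|_1$ be the nuclear norm. Let $T_t^0$ be the compression of $T_t$ to $\mathcal X_t^\perp\times\mathcal Y_t^\perp$, and let $U_t$ be its polar factor. Then $\|T_t-T_t^0\|_1\le2q\theta'$.

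Let $t'=t+\xi$ be another of the bad points, and choose $i$ as in \eqref{eq:kink}. The sum of $U_t$ and a unimodular multiple of the rank-one matrix defined by $x_i,y_i$ has operator norm at most one. Pair this sum with $T_{t'}$, choose the best phase, and use $V_{t'}-V_t=2V_tw_\xi+O(K^2\|w_\xi\|_\infty^2)$. We obtain
\begin{equation}\label{eq:sub}
\|T_{t'}\|_1\ge\|T_t\|_1+g_t\cdot\xi+\tfrac b2|\xi|-4q\theta'-B|\xi|^2 .
\end{equation}
Here $g_t\cdot\xi$ is the real part of the pairing of $U_t$ with the term linear in $\xi$. By the bound on the rank of $\Pi$, we can take $B=(K/\beta)^C\theta^{-3/s}$ and have $|g_t|\le B$, however many points were chosen. Also $|\xi|\le B$, by \eqref{eq:kink} and $\|w_\xi\|_\infty\le2M$.

Sort the points by placing $t$ in cubes of diameter $b/(8B)$ and $g_t$ in cubes of diameter $b/4$. There are at most $(B/b)^{Cq}$ classes. For two points in one class, adding \eqref{eq:sub} and its counterpart with $t,t'$ exchanged gives $|\xi|\le16q\theta'/b$. Thus a set of bad points separated by more than this distance has at most $(B/b)^{Cq}$ elements. Balls of this radius around a maximal such set cover the bad set, which proves the volume bound.
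\end{proof}

From now on put
\[
\tau=M^{1.95},\qquad\text{and assume }\quad ke^M\le e^{\tau/2}.
\]
Fix a smooth cutoff $0\le\chi\le1$, supported in $B_1$ and equal to one on $B_{1/2}$. A \emph{configuration} consists of a ball $U\subset\T$, a ball $\sB=B(x',r)\subset U$, and numbers $M\le K\le e^\tau$ and $1\le a_0\le K$, with $r\ge K^{-0.99}$. The ball $U$ may be all of $\T$. We set
\[
a=a_0\chi\big((\cdot-x')/r\big),\qquad P=H-ia^2,\qquad Z=P^{-1},\qquad q_K=\lceil M^2/\log K\rceil .
\]
The operator $Z$ equals its transpose, and $Za$ produces the waves sent from $\sB$. The configuration is \emph{admissible} if $K^{-2}\le V\le K^2$ on the doubled ball $2U$. All real parameters here and in the next proposition are rounded to multiples of $e^{-2\tau}$. There are then at most $e^{C\tau}$ choices. The rounding has no effect on later estimates, and we suppress it.

\begin{proposition}\label{prop:good}
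There is a constant $C_2$ such that, outside an event of probability $e^{-M^2/2}$, every $m$ with $\|m\|_{C^s}\le M$ has the following properties in every admissible configuration.
\begin{enumerate}
\item[(a)] $\rk_{K^{4s/3}}(1_UZ1_U)\le Cq_K$.
\item[(b)] Let $q_K\le q\le K^3$, $\beta\le1/K$ and $\eps=\beta^{C_2}\ge e^{-\tau}$. Let $\Omega$ be a ball or an annulus with $\Omega^+\subset U\setminus\sB$. Let $f$ be a combination of indicators of at most $q$ cubes in $U\setminus\Omega^+$, taken from a grid of mesh at least $\beta$. Suppose that $Px=f+e$, where
\[
\|f\|\le1,\quad\|x\|_{\Omega^+}\le1,\quad\|ax\|+\|e\|_U\le\eps,\quad\|e\|_{\T\setminus U}\le e^{-3s\tau}.
\]
Then $\rk_\beta(1_\Omega\, x\,Za)\le Cq$, where $x$ acts by multiplication.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\tau=o(M^2)$, it suffices to bound each exceptional event by $e^{-M^2}$.

Apply Lemma \ref{lem:iso} with $\Omega=\T$, with $e^\tau$ in place of $K$, and with the $L^2$ norms. Take $\mathcal X=\mathcal Y$ spanned by singular vectors of $P$, and $x_i=y_i$ a normalized Fekete basis. Outside an event of the required probability,
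\begin{equation}\label{eq:global}
\rk_{\exp(4s\tau/3)}(Z)\le q_K .
\end{equation}

(a) Let $\theta_j=K^{-(4s/3)(1+c)^j}$, with $c$ small and absolute. Let $J\le C\log\tau$ be the first positive index with $\theta_J\le e^{-4s\tau/3}$. Put $U_j=(1+j/J)U$ and $N_j=\rk_{1/\theta_j}(1_{U_j}Z1_{U_j})$. By \eqref{eq:global}, $N_J\le q_K$.

Suppose that $N_j\ge N_{j+1}+q_j$, where $q_j=\lceil10M^2/\log(1/\theta_j)\rceil$. Then there is a $q_j$-dimensional space of functions $f$ supported in $U_j$ with
\[
\|Zf\|_{U_j}\ge\|f\|/\theta_j,\qquad\|Zf\|_{U_{j+1}}\le\|f\|/\theta_{j+1}.
\]
Let $\mathcal X=\mathcal Y$ be its image under $Z$, and use the squared norm $\|\cdot\|_{U_{j+1}}^2+\eta^2\|\cdot\|^2$. For all small $\eta$, the hypotheses of Lemma \ref{lem:iso} hold with $\Omega=\overline U_j$, $\theta=\theta_j$ and $\beta=\theta_j^{2c}/4$, again by Fekete points. We have $K^s\le\theta_j^{-3/4}$. Fatou's lemma as $\eta\to0$ therefore bounds the probability by $\theta_j^{q_j/10}\le e^{-M^2}$. Outside these events, $N_0\le q_K+\sum q_j\le Cq_K$.

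(b) Fix the cubes, and let $\Pi_\Sigma$ project onto the span of their indicators. With $\eta\to0$ as before, use
\[
\|u\|_X^2=\|u\|_{\Omega^+}^2+\eps^{-2}\|au\|^2+\eta^2\|u\|^2,\qquad
\|y\|_Y^2=\|y\|_U^2+e^{-4s\tau}\|y\|^2+\eps^{-2}\|\Pi_\Sigma y\|^2 .
\]
By (a) and \eqref{eq:global}, for $g$ in a subspace of codimension $Cq$ the wave $y=Zag$ has $\Pi_\Sigma y=0$ and $\|y\|_Y\le K^{2s}\|g\|$. If (b) fails, a $q$-dimensional space $\mathcal Y$ of these waves also satisfies $\|xy\|_\Omega\ge\beta\|g\|$. Interior regularity then gives $\beta^C\le\|x\|_X\le2$ and $\|g\|\le\beta^{-C}\|y\|_Y$.

For every $u$ and every $y\in\mathcal Y$, we have $|\int(Pu)y|=|\int aug|\le\eps\|u\|_X\|g\|$. For every $y$, we have $|\int(Px)y|\le3\eps\|y\|_Y$. Take $\mathcal X=\operatorname{span}\{x\}$ and Fekete points for $x\mathcal Y$ on $\Omega$. Lemma \ref{lem:iso} bounds the probability by $(\beta^{-C}\eps^{1/2})^q$, with $C$ independent of $C_2$. There are at most $\beta^{-Cq}$ choices of cubes. For large $C_2$ the total is at most $\beta^q\le e^{-M^2}$.
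\end{proof}

\subsection{Waves along a ray}
A ray is a geodesic of $e^{2m}dx^2$. Lengths are Euclidean unless stated otherwise. Given a configuration and a point $z$, a \emph{link} of scale $d_0\le1$ and distortion $\Gamma\ge2$ is a ray from the center $x'$ of $\sB$ to $z$ with the following properties.
\begin{enumerate}
\item[(L1)] Its $d_0$-neighborhood lies in $U$, and there $|\nabla^jm|\le d_0^{-j}$ for $1\le j\le s$. Its length is at most $d_0\log\Gamma$, and $d_0/\Gamma\le r\le\min(d_0,|z-x'|/2)$.
\item[(L2)] Its arclength parametrization has a $\Gamma$-Lipschitz inverse. Along it, the differential of $\exp_{x'}$ has an inverse of norm at most $\Gamma$.
\end{enumerate}

\begin{lemma}\label{lem:optics}
There are constants $C,C'$ and an absolute constant $C_0$ with the following property. Suppose there is a link, and that $\kappa=\kappa(z)=a_0$ satisfies $\kappa\ge\max(M,d_0^{-2},\Gamma^{C'})$. Put $\rho_0=d_0\Gamma^{-C}$ and $L_0=\Gamma^C\kappa^{-1}\log\kappa$. Let $S\subset B(z,\rho_0)$ satisfy $\kappa^3|S|\ge1$, let $S'$ be its $L_0$-neighborhood, and put $n(S)=\Gamma^{-C}(\kappa^3|S|)^{2/3}$.
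\begin{enumerate}
\item[(a)] There is a space of solutions of $Hu=0$ in $B(z,2\rho_0)$, of dimension at least $n(S)$, on which $\|u\|_S\ge\kappa^{-C_0}\|u\|_{B(z,2\rho_0)}$.
\item[(b)] $\rk_{\kappa^{-C_0}}(1_{S'}Za)\ge n(S)-\rk_{\kappa^{3s/2}}(1_UZ1_U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Measure lengths in units of $d_0$, and put $h=1/(\kappa d_0)\in[\kappa^{-1},\kappa^{-1/2}]$. By Gronwall's inequality, the ray flow and the derivatives of it used below are bounded by powers of $\Gamma$. Every construction involves finitely many derivatives, so its constants are also powers of $\Gamma$. We choose $C'$ last, so that all these powers are at most $h^{-0.01}$. We write $\kappa^{O(1)}$ for powers with absolute exponent.

\emph{Approximate waves.} By (L2) and the inverse function theorem, $\exp_y$ can be inverted on a tube of width $\Gamma^{-C}$ around the ray, away from $x'$. This holds for $y$ in a transversal disc of radius $\Gamma^{-C}$ at $x'$. The resulting distance functions $\varphi_y$ solve $|\nabla\varphi_y|^2=V/\kappa^2$. Solving the transport equations gives waves $v_y=A_ye^{i\varphi_y/h}$ with $|A_y|\ge\Gamma^{-C}$ and $Hv_y=O(\kappa^{-N_0})$. Here $N_0$ is a large absolute constant, so an absolute number of derivatives of $m$ suffices. Put $\mathsf Vc=\int c(y)v_y\,\chi_0(y)\,dy$ for $c\in L^2$, with a cutoff $\chi_0$ on the disc.

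The mixed Hessian of $\varphi_y(x)$ is the inverse of a Jacobi matrix. Hence $y\mapsto\nabla\varphi_y(z)$ parametrizes a cap of the unit sphere, with derivative at least $\Gamma^{-C}$. For $x,\tilde x\in B(z,\rho_0)$, the phase $(\varphi_y(x)-\varphi_y(\tilde x))/|x-\tilde x|$ is thus a small perturbation of a linear function on the sphere. At each $y$, its gradient or its Hessian is nondegenerate. By stationary phase, the kernel of $\mathsf V\mathsf V^*$ is at most $\Gamma^C/(1+|x-\tilde x|/h)$. On the diagonal it is at least $\Gamma^{-C}$.

We have $\int_S|x-\tilde x|^{-2}d\tilde x\le C|S|^{1/3}$. The singular values of $1_S\mathsf V$ therefore satisfy
\[
\sum\sigma_i^2\ge\Gamma^{-C}|S|,\qquad\sum\sigma_i^4\le\Gamma^Ch^2|S|^{4/3},\qquad\sum\sigma_i\le\kappa^{O(1)},
\]
where the last bound follows from smoothness in $y$. Singular values below a suitable $\kappa^{-O(1)}$ contribute at most half of the first sum. By Cauchy--Schwarz,
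\begin{equation}\label{eq:wkb}
\|\mathsf Vc\|_S\ge\kappa^{-O(1)}\|c\|\quad\text{on a space of dimension at least }n(S),
\end{equation}
with an exponent independent of $N_0$.

For $w\in H_0^2(B(z,2\rho_0))$, Rellich's identity reads
\[
2\operatorname{Re}\int Hw\;\overline{(x-z)\cdot\nabla w+w/2}=\int\big(2V+(x-z)\cdot\nabla V\big)|w|^2 .
\]
It gives $\|w\|\le\|Hw\|$. By duality we can correct $\mathsf Vc$ to an exact solution in this ball, with error $\kappa^{-N_0+O(1)}\|c\|$. This proves (a).

\emph{A propagation estimate.} Let $\mathcal T$ be a thinner tube around the part of the ray that runs from distance $r/4$ from $x'$ to $z$. Let $\xi_0$ be the direction of the ray at $z$. We claim that there is a semiclassical operator $B_0$, with symbol at least $c$ on a $\Gamma^{-C}$-neighborhood of $(z,\xi_0)$, such that for all $e\in H^2(U)$
\begin{equation}\label{eq:prop}
\|B_0e\|\le\kappa^{O(1)}\big(\|Pe\|_{\mathcal T}+\kappa^{-0.9s}\|e\|_U\big).
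\end{equation}
We follow the positive commutator method \cite[Appendix E]{DZ}, keeping track of the smoothness. Mollify $m$ at the original length scale $\kappa^{-0.9}$, using a kernel with vanishing moments. This changes $\kappa^{-2}P$ by $O(\kappa^{2-0.9s})$, into $P^\flat=-h^2\Delta-n-ia^2/\kappa^2$. The derivatives of $n$ of order $j$ are $O(\Gamma^C)$ for $j\le s$, and $O(\Gamma^Ch^{-0.9j})$ for all $j$.

Take flow-box coordinates $(t,y)$ along the lifted ray, with $t$ normalized to $[0,1]$. Mollify $t$ and $\varpi=t+\Gamma^C|y|^2$ at scale $\Gamma^{-C}$. Both then increase at rate at least $\Gamma^{-C}$ along the Hamiltonian field $H_p$ of $p=|\xi|^2-n$. Let $b=e^{-t}\chi_1(t)\chi_2(\varpi)$. Here $\chi_1$ rises from zero to one over the set where $a=a_0$, and $\chi_2$ falls from one to zero just after $z$. Then $H_pb^2\le-\Gamma^{-C}b^2+\Gamma^C\zeta^2$, where $\zeta(x)$ is a cutoff supported in $\mathcal T\cap\{a=a_0\}$. Let $B$ be the Weyl quantization of $b$. The damping has a favorable sign up to a double commutator, so
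\[
\operatorname{Im}\langle P^\flat e,B^2e\rangle\le\tfrac h2\langle\operatorname{Op}(H_pb^2)e,e\rangle+\Gamma^Ch^2\|e\|^2 .
\]
The sharp G\aa rding inequality, which uses an absolute number of derivatives, gives
\begin{equation}\label{eq:crude}
\|Be\|\le\Gamma^C\big(h^{-1}\|BP^\flat e\|+\|\zeta e\|+h^{1/2}\|e\|\big).
\end{equation}
Choose such symbols $b_0,\dots,b_{8s}$ with $b_{i+1}\ge c$ near $\operatorname{supp}b_i$. Apply \eqref{eq:crude} for $b_i$ to $G_ie$, where the symbol of $G_i$ equals one near $\operatorname{supp}b_i$ and is supported in $\{b_{i+1}\ge c\}$. The supports being disjoint, $B_iP^\flat(1-G_i)=O(h^{4s})$, since each order of the symbol expansion gains $h^{0.1}\Gamma^C$. So the last term of \eqref{eq:crude} may be replaced by $h^{1/2}\|B_{i+1}e\|+h^{3s}\|e\|_U$. On $\{a=a_0\}$ the operator $P^\flat$ is elliptic, so $\|\zeta e\|\le\Gamma^C\|P^\flat e\|_{\mathcal T}+h^{3s}\|e\|_U$. Iterating over $i$ and returning to $P$ proves \eqref{eq:prop}.

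\emph{Exact waves.} Let $v$ be $\mathsf Vc$ times a cutoff to the tube that equals one on $\mathcal T$. Put $g=-iav$, $u=Zag$ and $e=v-u$. Then $Pe=Hv$, which is $O(\kappa^{-N_0})\|c\|$ on $\mathcal T$. The identity $Za^2Z^*=(Z-Z^*)/2i$ gives $\|aZ^*f\|^2\le\|Zf\|_U\|f\|$ for $f$ supported in $U$. Hence $\|u\|_U\le\kappa^{3s/4}\|g\|$ after imposing $\rk_{\kappa^{3s/2}}(1_UZ1_U)$ linear conditions on $c$. For such $c$, \eqref{eq:prop} gives
\[
\|B_0e\|\le\kappa^{O(1)}(\kappa^{-N_0}+\kappa^{-0.15s})\|c\| .
\]

Let $\delta=\Gamma^{-C}$ be small compared with the neighborhood in \eqref{eq:prop}. Convolve the indicator of $B(\xi_0,2\delta)$ with the probability density proportional to $\prod_{l=1}^3\sinc(10\xi_l/\delta)^{2J}$, where $J=\lceil2s\log\kappa\rceil$. Let $Q$ be the semiclassical Fourier multiplier with this symbol. Up to $O(\kappa^{-2s})$, the symbol is one on $B(\xi_0,\delta)$ and zero outside $B(\xi_0,3\delta)$. In the original units, the kernel of $Q$ has radius at most $L_0$.

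Choose the disc of points $y$, and a cutoff $\zeta_0$ equal to one on $B(z,2\rho_0)$, so that $|\nabla\varphi_y-\xi_0|\le\delta/2$ on $\operatorname{supp}\zeta_0$. Then $(1-Q)\zeta_0v=O(\kappa^{-N_0})\|c\|$ by nonstationary phase. Also $\|Q\zeta_0e\|\le\Gamma^C\|B_0e\|+\kappa^{-s}\|e\|_U$. For $c$ in the space of \eqref{eq:wkb}, and for $N_0$ and $s$ large, we conclude that
\[
\|u\|_{S'}\ge\|Q\zeta_0u\|_S\ge\tfrac12\|\mathsf Vc\|_S\ge\kappa^{-O(1)}\|g\|.
\]
This proves (b).
\end{proof}

\subsection{Large spaces of waves have thick support}
Lemma \ref{lem:optics}(b) applies only to sets that are many wavelengths thick. We do not know that a single wave occupies such a set, but a large space of waves does.

\begin{lemma}\label{lem:thick}
Let $L\ge1$ and $100L\le R'\le R$. Let $\cA\subset B(0,6R)$ be a union of grid cubes of side $L$, and let $\cA'$ be its $R'$-neighborhood. Let $v_1,\dots,v_n$ be orthonormal in $L^2(\cA)$, where $CL^8R^3/R'^2\le n\le R^2$. Suppose that on their span
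\[
\|v\|_{\cA'}\le2\|v\|_{\cA},\qquad\|(\Delta+1)v\|_{\cA'}\le R^{-10}\|v\|_\cA .
\]
Put $\Phi=\sum|v_i|^2$. The union $S_1$ of the cubes on which $\Phi\ge R^{-3}$ everywhere has volume at least $cnR'$.
\end{lemma}
\begin{proof}
A solution of $(\Delta+1)v=0$ has mean $v(x)\sinc r$ on the sphere of radius $r$ about $x$. Let $\mathsf k(x)$ be $\sinc|x|$ times a nonnegative radial cutoff at scale $R'$, normalized by $\int\mathsf k(x)\sinc|x|\,dx=1$. The radial equation for spherical means gives $v_i=\mathsf k*(1_{\cA'}v_i)+O(R^{-9})$ on $\cA$. Moreover,
\[
\|\mathsf k\|^2\le C/R',\qquad|\hat{\mathsf k}(\xi)|\le C\big(1+R'\big||\xi|-1\big|\big)^{-20}.
\]
Bessel's inequality gives $\Phi\le C/R'$ on $\cA$.

In each cube $Q$ outside $S_1$, choose $x_Q$ with $\Phi(x_Q)<R^{-3}$. Put $\pi=\sum_Q(1_Q\,dx-|Q|\delta_{x_Q})$. Then
\begin{equation}\label{eq:sample}
n=\int_\cA\Phi\le C|S_1|/R'+\Big|\int\Phi\,d\pi\Big|+C .
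\end{equation}
The integral is, up to $O(1)$, at most $4\sqrt n$ times the Hilbert--Schmidt norm of the form $u\mapsto\int|\mathsf k*u|^2d\pi$. By Plancherel and the formula for radial convolutions in $\R^3$, the square of that norm is
\[
C\int|\hat\pi|^2\,\big(|\hat{\mathsf k}|^2*|\hat{\mathsf k}|^2\big)\,d\xi\le\frac{C}{R'^2}\int\frac{|\hat\pi(\xi)|^2}{|\xi|\,\langle\xi\rangle^{10}}\,d\xi .
\]
Transporting each cube to its point along segments gives $\pi=\operatorname{div}\mathbf w$, where the vector measure $\mathbf w$ has mass at most $CL^4$ in each cube. The last integral is at most $\int|\hat{\mathbf w}|^2\langle\xi\rangle^{-9}d\xi\le CL^8R^3$, because the Bessel kernel of order nine is bounded and decays exponentially. By the lower bound on $n$, the last two terms of \eqref{eq:sample} total at most $n/2$.
\end{proof}

\subsection{Length of shortest rays}
Fix a smooth increasing convex function $\mathsf f$ with $\mathsf f(t)=t$ for $t\ge0$, and with $\mathsf f'(t)$ comparable to $1/(1+|t|)$ for $t\le0$. Put
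\[
\phi=\mathsf f(\log\kappa),\qquad\kappa_+=\max(\kappa,1),\qquad d(x)=\big(|\nabla\phi(x)|+\sqrt M\big)^{-1}.
\]
Geodesics of $e^{2\phi}dx^2$ are rays wherever $\kappa\ge1$. On $B(x,cd(x))$, the gradient of $m$ changes by $O(c\sqrt M)$, and $\log\kappa$ by $O(c/\mathsf f'(\log\kappa(x)))$. Hence $d$ and $\kappa_+$ change by bounded factors on this ball.

\begin{lemma}\label{lem:path}
Let $\gamma$ be a shortest path for $e^{2\phi}dx^2$ between two points of $\T$. Its length is at most $M^{0.7}$. For any fixed $C_1$, the integral of $1/d$ over $\gamma\cap\{\kappa\le M^{C_1}\}$ is at most $M^{0.505}$.
\end{lemma}
\begin{proof}
Partition $\T$ into cubes of side about $M^{-1/(s-1)}$. On each cube, $\log\kappa$ is within $O(1)$ in $C^1$ of a Taylor polynomial $\mathsf p$ of degree $s-1$. A semialgebraic subset of the unit cube, of bounded complexity, has boundedly many components. Any two points of a component are joined inside it by a path of bounded length \cite[Chapter 4]{YC}.

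Put $N=M^{0.001}$. For each $t$, the set $\{|\phi-t|\le1\}$ is therefore covered by at most $N$ pieces of bounded intrinsic diameter, on which $|\phi-t|\le C$. Between its first and last visits to a piece, $\gamma$ has metric length at most $Ce^t$.

Let $y=\phi\circ\gamma$, with $\gamma$ parametrized by Euclidean arclength. It follows that, for every interval $I$,
\begin{equation}\label{eq:levels}
|\{y\in I\}|\le CN(|I|+1).
\end{equation}
It also follows, since $|y'|\le CM$, that $y$ cannot reach $t+2\log M$ between two visits to the same piece.

Convexity of $\mathsf f$ gives $\nabla^2\phi\ge-CM$. The geodesic equation $\gamma''=\nabla\phi-y'\gamma'$ then gives
\begin{equation}\label{eq:semi}
y''\ge|\nabla\phi|^2-y'^2-CM\ge-CM .
\end{equation}
If $y$ crosses the level $t$ with $y'\ge C\sqrt{M\log M}$, it therefore increases until it reaches $t+2\log M$ or the path ends. So each piece contains at most one such upward crossing, and likewise at most one downward crossing. The coarea formula and \eqref{eq:levels} yield $\int_{y\in I}y'^2\le CNM(|I|+1)\log M$. Multiply \eqref{eq:semi} by a $1$-Lipschitz cutoff of $y$ and integrate by parts. This gives
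\begin{equation}\label{eq:energy}
\int_{y\in I}\big(|\nabla\phi|^2+M\big)\le CNM(|I|+1)\log M .
\end{equation}
On $\{\kappa\le M^{C_1}\}$ the range of $\phi$ has length $O(\log M)$. The second assertion follows from \eqref{eq:levels}, \eqref{eq:energy} and Cauchy--Schwarz.

The whole range of $\phi$ has length at most $2M$. By \eqref{eq:energy}, the part of $\gamma$ where $|\nabla\phi|\ge M^{2/3}$ has length at most $CNM^{2/3}\log M$. The set where $\kappa\ge1$ and $|\nabla\phi|<M^{2/3}$ is covered by at most $N$ components of sets $\{|\nabla\mathsf p|\le2M^{2/3}\}$. On each of them $\phi$ oscillates by $O(M^{2/3})$, so by \eqref{eq:levels} they contribute at most $CN^2M^{2/3}$. The part where $\kappa<1$ contributes at most $CN\log M$.
\end{proof}

\subsection{Tail analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $s_0$ such that, under \eqref{eq:prior} with $s\ge s_0$, there are constants $A,t_0$ with
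\[
\mu\big(\|\cR(m,k)\|_{L^2\to L^2}>t\big)\le\exp\big(-(\log t)^{1.02}\big)\qquad\text{for all }k\ge1,\ t\ge t_0k^A .
\]
Moreover, for every $1\le p<\infty$,
\[
\E\|\cR(m,k)\|^p\le C_pk^{Ap},\qquad\E\Big[\sup_{k\ge1}\big(k^{-2A-3}\|\cR(m,k)\|\big)^p\Big]<\infty .
\]
\end{theorem}
\begin{proof}
We choose constants in this order: $C_1$ large, $c_1=10^{-3}/C_1$, $c_0\ll c_1$, and $A_0$ large. Put $A=20sA_0$, and write $t=e^{10s\tau}$ with $\tau=M^{1.95}$. Then $\log k\le\tau/(2A_0)$, and $M$ is large if $t_0$ is.

By Fernique's theorem \cite{Bog}, outside an event of probability $e^{-cM^2}$ we have $\|m\|_{C^s}\le M$ and the conclusions of Proposition \ref{prop:good}. Since $2/1.95>1.02$, it suffices to show that $\|\cR\|\le t$ for these $m$.

Suppose not. Then some unit vector $\psi$ has $\|(H-ik^2\alpha)\psi\|<1/t$. Taking the imaginary part of the pairing with $\psi$ gives $k^2\int\alpha|\psi|^2<1/t$. Thus $\|H\psi\|\le Ckt^{-1/2}$. By interior regularity, $|\psi|\le e^{-2\tau}$ on $B(x_*,2r_0)$.

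\medskip\noindent\emph{Step 1: locating a drop.}
Let $z_0$ be a maximum point of $|\psi|$, so that $|\psi(z_0)|\ge1$. Let $\gamma$ be the path of Lemma \ref{lem:path} from $z_0$ to $x_*$. Follow $\gamma$ until it enters $B(x_*,r_0)$, as follows. Move continuously while $\kappa<M^{C_1}$. From a point $x_i$ with $\kappa(x_i)\ge M^{C_1}$, make a \emph{jump} forward by the length $c_0\log\kappa(x_i)/M$, cut short if it reaches $B(x_*,r_0/2)$. Give this jump the cost $A_0\log\kappa(x_i)$. Give continuous motion anywhere in $\T$ the cost
\[
\vartheta(x)=M^{1.42}\kappa_+(x)^{c_1}/d(x)\quad\text{per unit length.}
\]
Let $D(x)$ be the infimum of the cost of reaching $B(x_*,r_0)$ from $x$, by continuous motion and these finitely many jumps. Lemma \ref{lem:path} gives
\[
D(z_0)\le M^{1.93}+A_0\big(M^{1.7}/c_0+M+\log k\big)\le\tau .
\]
Let $z$ maximize $|\psi|e^{-D}$. Then $|\psi(z)|\ge e^{-\tau}$, so $z\notin B(x_*,2r_0)$. After dividing by $\psi(z)$,
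\begin{equation}\label{eq:touch}
\psi(z)=1,\qquad|\psi(x)|\le e^{D(x)-D(z)},\qquad\|H\psi\|\le e^{-4s\tau}.
\end{equation}
From now on $\kappa,d,\vartheta$ denote values at $z$. Let $\eps_0$ be a small constant. We distinguish three cases and define a length $\ell$.
\[
\begin{array}{llll}
\text{Low:}&\kappa d\le M^{1.02},&\ell=dM^{-0.32},&K=e^{2M},\ a_0=1;\\[2pt]
\text{Middle:}&\kappa d>M^{1.02},\ \kappa<M^{C_1-1},&\ell=\eps_0^2d,&K=\kappa^{1.1},\ a_0=\kappa;\\[2pt]
\text{High:}&\kappa\ge M^{C_1-1},&\ell=A_0\vartheta^{-1}\log\kappa,&K=\kappa^{1.1},\ a_0=\kappa.
\end{array}
\]
Put $T=\vartheta\ell$. Follow a route from $z$ of cost at most $D(z)+1$, until it has cost $T$ or begins a jump. It stays in $B(z,C\ell)$ until then, so a jump can occur only in the high case.

If there is no jump, let $x'$ be the point reached. Then $D(x')\le D(z)+1-T$. Since $D$ is $C\vartheta$-Lipschitz near $z$, the distance $|x'-z|$ is comparable to $\ell$. Take $\sB=B(x',c\ell)$, $d_0=\ell/\eps_0$ and $U=B(z,2d_0)$. In the middle and high cases, the short ray from $x'$ to $z$ is a link of scale $d_0$ and bounded distortion.

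If there is a jump, let it run from $x_i$ to $x'$ and have length $\ell_i$. Take $\sB=B(x',1/\vartheta(x'))$, $d_0=1/M$ and $U=B(z,3\ell_i)$. Put $\Gamma_0=e^{M\ell_i}\le C\kappa^{c_0}$. We check (L2) for this arc of $\gamma$, with constant $\Gamma_0^C$. Minimality gives the inverse Lipschitz bound. The Jacobi matrix $\mathsf J$ that vanishes at a point of the arc stays invertible for a distance $d_0$ beyond $x'$, because $\gamma$ continues to minimize. The curvature is bounded on the scale $d_0$. Riccati comparison therefore gives $\mathsf J'\mathsf J^{-1}\ge-C/d_0$ up to $x'$. Integration bounds $\mathsf J^{-1}$, and symmetry in the two endpoints gives the bound for $\exp_{x'}$.

Now $|z-x_i|\le d_0\kappa^{-c_1/2}$ and $c_0\ll c_1$. The inverse function theorem gives a nearby ray from $x'$ to $z$. It is a link with $\Gamma\le\Gamma_0^C\vartheta(x')\le\kappa^{C/C_1}$.

In all cases the configuration is admissible, and \eqref{eq:touch} gives
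\begin{equation}\label{eq:drop}
|\psi|\le e^{-T/2}\ \text{on }\sB,\qquad|\psi(x)|\le e^{C\vartheta|x-z|}\ \text{on }B(z,\ell).
\end{equation}

\medskip\noindent\emph{Step 2: low and middle cases.}
Here $T\ge M^{1.1}$ and $\log K\le2M$. In the low case let $\rho=\delta\ell$, with $\delta$ a small constant. In the middle case let $\rho=M^{1.01}/\kappa\le\delta\ell$. Write $B_\rho=B(z,\rho)$ and $x=e^{-C\delta T}\psi$, so that $|x|\le1$ on $B_{2\rho}$.

Apply Proposition \ref{prop:good} with $\eps=e^{-T/3}$ and $f=0$. For unit vectors $g$ in a subspace of codimension $Cq_K$, the wave $y=Zag$ satisfies $\|y\|_U\le K^{2s}$ and $\|xy\|_{B_\rho}\le e^{-cT}$. One of $x,y$ is then at most $e^{-cT/3}$ on a quarter of $B_\rho$. Apply Lemma \ref{lem:small} at scale $\rho$, where $\Lambda\le CM^{1.01}=o(T)$. It shows that this function is at most $e^{-c'T}$ on $B_\rho$, with $c'$ independent of $\delta$. For small $\delta$ the function cannot be $x$, since $x(z)=e^{-C\delta T}$. Therefore
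\begin{equation}\label{eq:dark}
\rk_{\exp(-c'T)}(1_{B_\rho}Za)\le Cq_K .
\end{equation}

In the middle case, Lemma \ref{lem:optics}(b) with $S=B_{\rho/2}$ and Proposition \ref{prop:good}(a) show that this rank is at least $cM^{2.02}-Cq_K$. As $q_K\le M^2$, this is a contradiction.

In the low case, $q_K\le M$. Transpose \eqref{eq:dark}. For unit sources $f\in L^2(B_\rho)$ in a subspace of codimension $CM$, the wave $v=Zf$ has $\|av\|\le e^{-c'T}$ and $\|v\|_U\le K^{2s}$. Lemma \ref{lem:small} on $U\setminus\overline B_\rho$, with $\Lambda\le CM^{0.7}$, shows that $|v|\le e^{-cT}$ on $B_{3\rho}\setminus B_{2\rho}$. Let $\zeta\in C_c^\infty(B_{3\rho})$ equal one on $B_{2\rho}$. For every solution of $Hu=0$ in $B_{3\rho}$,
\begin{equation}\label{eq:green}
\int fu=\int v\,[H,\zeta]u ,
\end{equation}
and the right side is at most $e^{-cT/2}\|u\|_{B_{3\rho}}$ in modulus. Hence $\|u\|_{B_\rho}\le e^{-cT/2}\|u\|_{B_{3\rho}}$ on a space of solutions of codimension $CM$. This contradicts Lemma \ref{lem:harm} with $\lambda=CM^{0.7}$ and $j=\lceil M^{1.07}\rceil$.

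\medskip\noindent\emph{Step 3: high case, first scattering.}
Now $T=A_0\log\kappa$. Put $z$ at the origin and measure lengths in units of $1/\kappa$. This changes norms only by powers of $\kappa$. All exponents $C$ below are independent of $A_0$. On $B(0,\kappa^{0.03})$ we have $|\psi|\le2$ and $V/\kappa^2=1+O(\kappa^{-0.9})$.

We have $\|\psi\|_{B_1}\ge c$ and $\|\psi\|_{B_R}\le CR^{3/2}$. Some dyadic $R\in[\kappa^{0.01},\kappa^{0.02}]$ therefore satisfies $\|\psi\|_{B_{2R}}\le C\|\psi\|_{B_R}$. Let $L=20\kappa L_0$, with $L_0$ from Lemma \ref{lem:optics}. For large $C_1$, each of $\Gamma^C$, $q_K$, $L$ and $C\log\kappa$ is at most $R^{0.001}$.

The Stein--Tomas--Sogge estimate for approximate solutions \cite{KTZ} states that
\[
\|\psi\|_{L^4(B_R)}\le CR^{-1/2}\|\psi\|_{B_{2R}}+CR^{1/2}\|(\Delta+1)\psi\|_{B_{2R}} .
\]
By H\"older's inequality, $S_0=\{x\in\overline B_R:|\psi|\ge R^{-2}\}$ has volume at least $cR^2$. So $n(S_0)\ge n:=\lfloor R^{1.3}\rfloor$.

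Take Fekete points in $S_0$ for an $n$-dimensional space from Lemma \ref{lem:optics}(a). The basis solutions $u_i$ and their gradients are at most $\kappa^C$ on $B_{6R}$. Let $\Sigma$ be the union of the $n$ cubes, in a grid of mesh $\kappa^{-C}$, that contain these points. For a large exponent, $|\psi|\ge R^{-2}/2$ on $\Sigma$, and $|u_i-\delta_{il}|\le1/(2n)$ on the $l$-th cube. Every combination $f$ of the indicators of the cubes thus has $\max_i|\int fu_i|\ge\kappa^{-C}\|f\|$. Identity \eqref{eq:green}, with a cutoff between the radii $3R$ and $4R$, gives
\begin{equation}\label{eq:radiate}
\|Zf\|_{B_{4R}\setminus B_{3R}}\ge\kappa^{-C}\|f\| .
\end{equation}

By \eqref{eq:drop}, Proposition \ref{prop:good}(b) applies to $\psi$ on $B_{2R}$, with $q=q_K$ and $\beta=\beta_1:=\kappa^{-A_0/(3C_2)}$. Dividing by $\psi$ on $\Sigma$ and transposing gives $\rk_{\kappa^C\beta_1}(aZ1_\Sigma)\le Cq_K$. With Proposition \ref{prop:good}(a), we obtain a space of these sources $f$, of dimension at least $n/2$, on which $v=Zf$ satisfies
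\begin{equation}\label{eq:darkwaves}
\|av\|\le\kappa^C\beta_1\|f\|,\qquad\|v\|_U\le\kappa^C\|f\| .
\end{equation}
Thus one wave that is nearly invisible from $\sB$ has produced $n/2$ such waves.

\medskip\noindent\emph{Step 4: high case, second scattering.}
Insert $J=\lceil C\log\kappa\rceil$ equally spaced nested annuli between $B_{4R}\setminus B_{3R}$ and $\Omega=B_{5R}\setminus B_{2R}$. By \eqref{eq:radiate} and \eqref{eq:darkwaves}, the Gram determinant of our space grows by at most $\kappa^{Cn}$ from the first annulus to the last. For some consecutive pair it grows by at most $2^{n/2}$. The relative eigenvalues are all at least one, so at most $n/4$ of them exceed four. On a subspace of dimension at least $n/4$, the norm therefore at most doubles between these two annuli.

Apply Lemma \ref{lem:thick} to this subspace, with $R'=R/(3J)$ and $\cA$ the union of the cubes meeting the smaller annulus. It gives a union $S_1\subset\Omega$ of cubes of side $L$, with $|S_1|\ge R^{2.29}$, on which $\Phi\ge R^{-3}$.

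Let $v=\sum\xi_iv_i$ with independent standard complex Gaussian $\xi_i$. For $x\in S_1$, the probability that $|v(x)|\le\kappa^{-6s}$ is at most $R^3\kappa^{-12s}$. We can therefore fix $v$ with $\|v\|_\cA\le R^2$, and with $|v|\ge\kappa^{-6s}$ on $S_1$ outside a set of volume $\kappa^{-10s}$.

By \eqref{eq:radiate} and \eqref{eq:darkwaves}, Proposition \ref{prop:good}(b) applies to $\kappa^{-C}v$ on $\Omega$, with $q=n$ and $\beta=\beta_2:=(\kappa^C\beta_1)^{1/C_2}$. For unit vectors $g$ in a subspace of codimension $Cn$, the wave $y=Zag$ then has $\|vy\|_\Omega\le\kappa^C\beta_2$ and $\sup_\Omega|y|\le\kappa^{3s}$. Hence $\|y\|_{S_1}\le\kappa^C\beta_2+\kappa^{-2s}$. For large $A_0$ this gives
\[
\rk_{\kappa^{-C_0}}(1_{S_1}Za)\le CR^{1.3}.
\]
On the other hand, apply Lemma \ref{lem:optics}(b) to the union of the middle halves of the cubes of $S_1$. With Proposition \ref{prop:good}(a), it shows that this rank is at least $\Gamma^{-C}|S_1|^{2/3}-Cq_K\ge R^{1.5}$. This contradiction proves the tail bound.

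\medskip\noindent\emph{Step 5: moments.}
The first moment bound follows by integrating the tail. For the second, let $N_m=\|e^{2m}\|_\infty+\|\alpha\|_\infty+1$ and suppose that $t=\|\cR(m,k_0)\|\ge1$. The resolvent identity gives $\|\cR(m,k)\|\ge t/2$ for $0\le k-k_0\le1/(3k_0N_mt)$. Therefore
\[
\sup_{k\ge1}k^{-2A-3}\|\cR(m,k)\|\le1+CN_m\int_1^\infty k^{-2A-2}\|\cR(m,k)\|^2\,dk .
\]
The right side has all moments, by Fernique's theorem and the inequalities of H\"older and Minkowski.
\end{proof}

\section{Design results}\label{sec:design}
For an $r$-dimensional subspace of $\mathcal H$, let $m_r$ denote the corresponding Gaussian coordinates of $m$. Put $F_r=\E[F\mid m_r]$ and $\Psi_r(W)=I(m_r;y_W)$. The function $F_r$ is the best mean-square surrogate with these inputs. It is the target of a DIPNet of input breadth $r$.

\begin{corollary}\label{cor:design}
Under the assumptions of Theorem \ref{thm:main}, there are constants $A',C_p,C$, independent of $k$ and of the sensors, with the following properties.
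\begin{enumerate}
\item[(a)] For every entry $F_i$ and every $p<\infty$, $\E|F_i|^p+\E\|DF_i\|_{\mathcal H}^p\le C_pk^{A'p}$. In particular $\E[FF^T]$ exists, and $\mathcal G$ is of trace class.
\item[(b)] For the active subspace of dimension $r$ and every design $W$,
\[
0\le2\sigma^2\big(\Psi(W)-\Psi_r(W)\big)\le\E|F-F_r|^2\le Cn_ck^{2A'}r^{-2s/3}.
\]
\item[(c)] The bounds in (b) hold in expectation if $\mathcal G$ is replaced by its average over $N\ge r^{1+4s/3}$ independent prior samples.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $Q=\|\cR\|_{L^2\to L^\infty}$. Since $H^2(\T)\subset C(\T)$, we have $Q\le C(1+k^2N_m\|\cR\|)$. The derivative of $\cR f$ in the direction $w$ is $\cR(2Vw\,\cR f)$. Thus $DF_i$ is integration against a density whose $L^1$ norm is at most $2k^2N_mQ^2\|f\|$. Theorem \ref{thm:main} bounds all moments of this quantity, and (a) follows.

Let $\Pi$ be the orthogonal projection onto the subspace. The Gaussian Poincar\'e inequality gives $\E|F-F_r|^2\le\operatorname{tr}\mathcal G(1-\Pi)$, as in \cite{ZCPM}. The active subspace minimizes the right side. Compare it with the subspace generated by the values of $m$ on a uniform grid of at most $r$ points. By local polynomial interpolation, the variance of $m(x)$ given these values is at most $Cr^{-2s/3}$, uniformly in $x$. The $L^1$ bound on the densities then gives the last inequality in (b).

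By the chain rule, $\Psi(W)-\Psi_r(W)=I(m;y_W\mid m_r)$. This is at most the expected Kullback--Leibler divergence between $\mathcal N(WF,\sigma^2I)$ and $\mathcal N(WF_r,\sigma^2I)$, which completes (b).

Let $\widehat{\mathcal G}$ be the sample average. By (a) with $p=4$, $\E\|\widehat{\mathcal G}-\mathcal G\|_{\rm HS}\le Cn_ck^{2A'}N^{-1/2}$. Using its leading eigenspace increases $\operatorname{tr}\mathcal G(1-\Pi)$ by at most $2\sqrt r\,\|\widehat{\mathcal G}-\mathcal G\|_{\rm HS}$. This proves (c).
\end{proof}

\section{Conclusions}\label{sec:concl}
For Gaussian priors of high finite smoothness, the damped three-dimensional lognormal Helmholtz problem has moments of all orders, and they grow polynomially in the wavenumber. The integrals on which derivative-informed dimension reduction rests therefore exist, even though the prior charges strongly trapping media. Polynomially many parameter directions, found from polynomially many Jacobians, preserve the EIG of all designs at once.

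The exponents are not explicit, and we make no claim about training the network on the reduced inputs. Natural next steps are to lower the smoothness threshold to that of the priors used in computations, and to replace the damping term by a perfectly matched layer or an exact radiation condition.

\begin{thebibliography}{99}
\bibitem{WOCG} K. Wu, T. O'Leary-Roseberry, P. Chen, O. Ghattas, Large-scale Bayesian optimal experimental design with derivative-informed projected neural network, arXiv:2201.07925.
\bibitem{OVCG} T. O'Leary-Roseberry, U. Villa, P. Chen, O. Ghattas, Derivative-informed projected neural networks for high-dimensional parametric maps governed by PDEs, Comput. Methods Appl. Mech. Engrg. 388 (2022).
\bibitem{ZCPM} O. Zahm, P. Constantine, C. Prieur, Y. Marzouk, Gradient-based dimension reduction of multivariate vector-valued functions, SIAM J. Sci. Comput. 42 (2020).
\bibitem{DHR} D.-L. Duong, T. Helin, J. R. Rojo-Garcia, Stability estimates for the expected utility in Bayesian optimal experimental design, arXiv:2211.04399.
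\bibitem{BMZ} R. Baptista, Y. Marzouk, O. Zahm, Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective, arXiv:2207.08670.
\bibitem{DVZ} M. Doumbouya, A. Vidard, O. Zahm, Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio, arXiv:2609.32282.
\bibitem{Burq} N. Burq, D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel, Acta Math. 180 (1998).
\bibitem{PS} O. R. Pembery, E. A. Spence, The Helmholtz equation in random media: well-posedness and a priori bounds, arXiv:1805.00282.
\bibitem{LSW} D. Lafontaine, E. A. Spence, J. Wunsch, For most frequencies, strong trapping has a weak effect in frequency-domain scattering, arXiv:1903.12172.
\bibitem{SWZ} E. A. Spence, J. Wunsch, Y. Zou, Helmholtz quasi-resonances are unstable under most single-signed perturbations of the wave speed, arXiv:2402.00843.
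\bibitem{Wegner} F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B 44 (1981).
\bibitem{Minami} N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys. 177 (1996).
\bibitem{DE} A. Dietlein, A. Elgart, Level spacing and Poisson statistics for continuum random Schr\"odinger operators, arXiv:1712.03925.
\bibitem{MMSZ} C. Marcati, M. Mari\'c, C. Schwab, J. Zech, Neural and spectral operator surrogates on Gaussian spaces, arXiv:2607.08492.
\bibitem{MVV} K. Mulmuley, U. Vazirani, V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).
\bibitem{AAC} G. Alberti, L. Ambrosio, P. Cannarsa, On the singularities of convex functions, Manuscripta Math. 76 (1992).
\bibitem{RV} M. Rudelson, R. Vershynin, No-gaps delocalization for general random matrices, Geom. Funct. Anal. 26 (2016).
\bibitem{LM} A. Logunov, E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, arXiv:1711.10076.
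\bibitem{DV} K. Datchev, A. Vasy, Semiclassical resolvent estimates at trapped sets, Ann. Inst. Fourier 62 (2012).
\bibitem{LL} J. Le Rousseau, G. Lebeau, On Carleman estimates for elliptic and parabolic operators, ESAIM Control Optim. Calc. Var. 18 (2012).
\bibitem{DZ} S. Dyatlov, M. Zworski, Mathematical Theory of Scattering Resonances, AMS, 2019.
\bibitem{YC} Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
\bibitem{Bog} V. I. Bogachev, Gaussian Measures, AMS, 1998.
\bibitem{KTZ} H. Koch, D. Tataru, M. Zworski, Semiclassical $L^p$ estimates, Ann. Henri Poincar\'e 8 (2007).
\end{thebibliography}

\end{document}
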